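# Convergence of Sign Primal-Dual Gradient Dynamics without a Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sign primal-dual gradient dynamics (Sign PDGD), a model of supply-demand coordination in which buyers answer only "more" or "less". Miyaoka, Urata, and Inoue proved convergence for separable quadratic costs and independent linear constraints, under a gain condition that must hold along the whole trajectory. We show that no gain condition is needed. For any strongly convex cost, convex constraints admitting multipliers, and any positive gain, every solution settles on the sliding surface in finite time and converges to an optimal primal-dual pair. The settling time has an a priori bound, which is tight up to an additive constant in a scalar example. Convergence to the optimal set extends to strictly convex costs under growth and regularity conditions, and it can fail at every gain without the growth condition. For separable costs and independent linear constraints, we also prove that the discrete-time iteration converges globally to a chattering neighborhood of optimal order, under a step size bound that does not depend on the gain.

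## I. Introduction

Prices are a standard tool for dividing bandwidth, energy, or computing capacity among many buyers. The supplier raises the price of a scarce resource, and the buyers respond by changing their demands. This loop is commonly described by primal-dual gradient dynamics (PDGD) [2], [3], whose convergence is well understood for strictly convex costs [4].

PDGD requires numerical marginal utilities, which people can rarely supply. Miyaoka, Urata, and Inoue [1] therefore introduced Sign PDGD, in which each amount moves at a fixed speed in the direction that its buyer requests. They analyzed it as a sliding mode control (SMC) system.

Coarse gradient information has been studied in other settings. Sign gradient flows for minimization are analyzed in [5] and [6], and quantized gradient methods in [7]. The work [8] gives a one-bit allocation scheme without prices, for a single sum constraint and a feasible initial point. The works [9] and [10] use SMC to design constrained optimization flows, but these flows use gradient values. None of these results covers Sign PDGD, for which [1] is the only analysis that we know.

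However, the theorem of [1] assumes that prices never move faster than the buyers can follow. This is a condition on the unknown trajectory, and it fails in one of the two simulations of [1]. That paper leaves open both the weakening of this condition and the analysis in discrete time.

In this paper, we answer both questions.

- Theorem 1 removes the gain condition. It also allows nonseparable and nonquadratic costs, nonlinear and redundant constraints, and infinitely many switches of the price projection.
- Theorems 2 and 3 treat strictly convex costs. Convergence holds if the feasible set is bounded or the cost is superlinear. Otherwise it can fail at every gain, unlike for conventional PDGD.
- Theorem 4 proves global convergence of the discrete-time iteration, up to an error proportional to one quantity step.

The analysis uses an energy that decreases even when the state leaves the sliding surface. Its price part, the squared price velocity, is taken from the Krasovskii functions for conventional PDGD [3], [11]. Its buyer part is an $\ell_1$ norm, in analogy with the Lyapunov and storage functions for best-response dynamics [12], [13]. The division into reaching and sliding phases follows [1]. In discrete time, we compare the iteration with an implicit sign scheme of the type studied in [14].

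## II. Sign PDGD

In this section, we recall the model and the result of [1].

### A. Problem Setting

We consider

$$
\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad g(x)=0,\quad c(x)\le0, \tag{1}
$$

where $x$ collects the amounts, $f$ is the buyers' cost, and $g:\mathbb R^N\to\mathbb R^M$ and $c:\mathbb R^N\to\mathbb R^L$ describe the supply. The prices are $z=(\lambda,\mu)\in Z:=\mathbb R^M\times\mathbb R^L_{\ge0}$. We write $q=(g,c)$, and $G(x)$ is the matrix with columns $\nabla q_j(x)$. The Lagrangian is $\mathcal L(x,z)=f(x)+z^\top q(x)$.

### B. Conventional PDGD

Define

$$
s:=\nabla f(x)+G(x)z,\qquad w:=\big(g(x),[c(x)]^+_\mu\big), \tag{2}
$$

where $([c]_\mu^+)_j$ equals $c_j$ if $\mu_j>0$ and $\max\{c_j,0\}$ if $\mu_j=0$. The KKT points of (1) are exactly the points of $\mathbb R^N\times Z$ with $s=0$ and $w=0$. Conventional PDGD with gain $\eta>0$ is $\dot x=-\eta s$, $\dot z=w$.

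### C. Sign PDGD and the Gain Condition

Sign PDGD is

$$
\dot x\in-\eta\operatorname{Sgn}(s),\qquad \dot z=w, \tag{3}
$$

where $\operatorname{Sgn}$ is the element-wise sign with $\operatorname{Sgn}(0)=[-1,1]$, as in [1]. A *solution* is a locally absolutely continuous curve $[0,\infty)\to\mathbb R^N\times Z$ that satisfies (3) almost everywhere (a.e.). With time step $h>0$, the discrete-time version is

$$
x_{k+1}=x_k-h\eta\sigma_k,\quad \sigma_k\in\operatorname{Sgn}(s_k),\qquad z_{k+1}=\Pi_Z\big(z_k+hq(x_k)\big), \tag{4}
$$

where $\Pi_Z$ is the Euclidean projection.

The analysis in [1] takes a quadratic $f$ with Hessian $\operatorname{diag}(F_1,\dots,F_N)\succ0$ and an affine $q$ with $G$ of full column rank. It proves convergence of (3) if the price projection switches finitely often and

$$
\sup_{t\ge0}|(G\dot z(t))_i|<\eta F_i\quad\text{for all } i. \tag{5}
$$

## III. Theoretical Analysis

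In this section, we first bound the total time spent off the sliding surface $s=0$. We then show that the state eventually stays on the surface and converges. The last two subsections treat strictly convex costs and discrete time.

### A. Setting and Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Assumption 1 (Convex Problem).** We have $g(x)=Ax+b$. The functions $f$ and $c_j$ are convex with locally Lipschitz gradients, and a KKT point $(x^*,z^*)$ exists.

**Assumption 2 (Strong Convexity).** The cost $f$ is $m$-strongly convex for some $m>0$.

Assumption 1 is in force throughout. The multiplier $z^*$ need not be unique.

We have $w_j\ne q_j(x)$ only for an inequality index with $z_j=0$ and $q_j(x)<0=w_j$. Hence

$$
z^\top w=z^\top q,\qquad w^\top q=\|w\|^2,\qquad (z-z^*)^\top w\le(z-z^*)^\top q. \tag{6}
$$

Along a solution, $x$, $z$, $s$, and $\nabla f(x)$ are locally Lipschitz in $t$. We define the *energy* and the *dissipation* by

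$$
E:=\eta\|s\|_1+\tfrac12\|w\|^2,\qquad D:=\dot x^\top\tfrac{d}{dt}\nabla f(x)\ge0, \tag{7}
$$

and we let $E_0:=E(0)$. As a function of $(x,z)$, the energy is lower semicontinuous and vanishes exactly at the KKT points.

We use four standard facts.

- **(F1)** An absolutely continuous function has zero derivative a.e. on its zero set.
- **(F2)** Suppose that $F\succ0$ and that $f$ and $\frac12x^\top Fx-f$ are convex. Then $d=\nabla f(x)-\nabla f(y)$ satisfies $(x-y)^\top d\ge d^\top F^{-1}d$ [15, Thm. 2.1.5]. The proof uses only the points $x$, $y$, $x-F^{-1}d$, and $y+F^{-1}d$. For $y$ near $x$, the hypothesis is thus needed only near $x$.
- **(F3)** The distance to the solution set of a feasible system of linear equations and inequalities is at most a constant times the violation of the system [16].
- **(F4)** For an upper semicontinuous differential inclusion with nonempty compact convex values, a locally uniform limit of solutions, or of Euler polygons with vanishing step, is a solution [17].

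**Remark 1.** A solution of (3) exists from every initial state. Indeed, the polygons of (4) are uniformly Lipschitz on bounded time intervals, so a subsequence converges as $h\to0$. As in (F4), the limit satisfies the inclusion for $x$. It also satisfies $\dot\lambda=g$ and $\dot\mu_j\ge c_j$, with equality where $\mu_j>0$. By (F1), $\dot z=w$ a.e. Our convergence results hold for every solution, so uniqueness is not needed.

### B. Reaching Phase

Without (5), the state may leave the sliding surface repeatedly. The next lemma holds through all such excursions.

**Lemma 1 (Energy Dissipation).** Every solution satisfies

$$
\tfrac{d}{dt}\,\eta\|s\|_1\le-D-\dot x^\top G(x)w\quad\text{a.e.}, \tag{8}
$$

$$
E(t_2)+\int_{t_1}^{t_2}D\,dt\le E(t_1)\quad\text{for all }0\le t_1<t_2. \tag{9}
$$

*Proof.* By (3) and (F1), $\frac{d}{dt}\eta\|s\|_1=-\dot x^\top\dot s$ a.e. Let primes denote values at a time $t'$. Then

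$$
s'-s=[\nabla f(x')-\nabla f(x)]+[G(x')-G(x)]z+G(x')(z'-z).
$$

The middle term has a nonnegative inner product with $x'-x$, because $z^\top q(\cdot)$ is convex. We multiply by $(x'-x)^\top/(t'-t)^2$ and let $t'\to t$. This gives $\dot x^\top\dot s\ge D+\dot x^\top G(x)w$, which proves (8).

Next, fix $j$ and let $r(t):=q_j(x(t))$. We claim that

$$
\tfrac12w_j(t_2)^2-\tfrac12w_j(t_1)^2\le\int_{t_1}^{t_2}w_j\dot r\,dt. \tag{10}
$$

For an equality index, $w_j=r$ and (10) is an identity. For an inequality index, let $O:=\{t\in[t_1,t_2]:z_j(t)>0\}$ and $\phi:=\frac12\min\{r,0\}^2$. Then

$$
\tfrac12w_j^2=\tfrac12\max\{r,0\}^2+\mathbb 1_O\,\phi,\qquad 
w_j\dot r=\tfrac{d}{dt}\tfrac12\max\{r,0\}^2+\mathbb 1_O\,\dot\phi .
$$

The set $O$ is relatively open, so it is a countable union of disjoint intervals. An interval with endpoints $\tau_1<\tau_2$ contributes $\phi(\tau_2)-\phi(\tau_1)$ to $\int_O\dot\phi\,dt$.

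Unless $\tau_1=t_1\in O$, we have $z_j(\tau_1)=0$ and $\int_{\tau_1}^t r=z_j(t)>0$ for $t$ slightly larger than $\tau_1$. This forces $r(\tau_1)\ge0$, that is, $\phi(\tau_1)=0$. Moreover, $\phi\ge0$, and $t_2$ is a right endpoint if $t_2\in O$. Summing over the intervals gives

$$
\int_O\dot\phi\,dt\ge(\mathbb 1_O\phi)(t_2)-(\mathbb 1_O\phi)(t_1),
$$

which proves (10).

Summed over $j$, the integrands in (10) equal $\dot x^\top G(x)w$. Adding the integral of (8) gives (9). ∎

**Lemma 2 (Total Reaching Time).** Under Assumption 2, $\|s(t)\|_1\le E_0/\eta$ for all $t$, and the set $\{t:s(t)\ne0\}$ has measure at most

$$
T^{\mathrm R}:=\frac{E_0}{m\eta^2}.
$$

*Proof.* Strong convexity gives $D\ge m\|\dot x\|^2$, and $\|\dot x\|\ge\eta$ a.e. on $\{s\neq0\}$. Both claims follow from (9). ∎

### C. Sliding Phase

In this subsection, Assumption 2 holds, so $x^*$ is unique. We define

$$
R^2:=\|z(0)-z^*\|^2+E_0(T^{\mathrm R})^2,\qquad 
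J:=\tfrac12\big[f(x^*)-\mathcal L(x(0),z(0))\big]+\tfrac32E_0T^{\mathrm R}.
$$

**Lemma 3 (Boundedness and Energy Decay).** For every multiplier $z^*$ and every $(x,z)\in\mathbb R^N\times Z$,

$$
2(z-z^*)^\top w\le\|s\|^2/m-m\|x-x^*\|^2, \tag{11}
$$

$$
m\|x-x^*\|\le\|s\|+\|G(x^*)\|\,\|z-z^*\|. \tag{12}
$$

Along every solution, $\|z(t)-z^*\|\le R$ and $E(t)\le J/t$ for $t>0$.

*Proof.* Let $\xi:=x-x^*$. Since $\mathcal L(\cdot,z)$ is $m$-strongly convex and $\mathcal L(x^*,z)\le f(x^*)$,

$$
\mathcal L(x,z)\le f(x^*)+s^\top\xi-\tfrac m2\|\xi\|^2,\qquad 
\mathcal L(x,z^*)\ge f(x^*)+\tfrac m2\|\xi\|^2 .
$$

Subtracting and using (6) gives $(z-z^*)^\top w\le s^\top\xi-m\|\xi\|^2$, which implies (11). Inequality (12) follows from strong convexity and $\nabla_x\mathcal L(x^*,z)=G(x^*)(z-z^*)$. Integrating (11) and using Lemma 2 gives $\|z-z^*\|\le R$.

Next, (3) and (6) give

$$
\tfrac{d}{dt}\mathcal L(x,z)=-\eta\|s\|_1+\|w\|^2=2E-3\eta\|s\|_1 .
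$$

By Lemma 2, there are arbitrarily large times $T$ with $s(T)=0$, and $\mathcal L\le f(x^*)$ at these times. Also, $\int_0^\infty\eta\|s\|_1dt\le E_0T^{\mathrm R}$. Hence $\int_0^\infty E\,dt\le J$. Since $E$ is nonincreasing, $tE(t)\le J$. ∎

By Lemmas 2 and 3, $x$ stays in the ball of radius $(E_0/\eta+\|G(x^*)\|R)/m$ around $x^*$. Let $\Gamma>0$ bound $\|G(x)\|$ on this ball. For affine constraints with $G\neq0$, we take $\Gamma=\|G\|$. The constants $T^{\mathrm R}$, $J$, and $\Gamma$ depend only on the problem, the gain, and the initial state.

**Lemma 4 (Permanent Sliding).** Let $E_c:=m^2\eta^2/(2\Gamma^2)$. If $E(t_1)\le E_c$, then $s(t)=0$ for all $t\ge t_1+E(t_1)/(m\eta^2)$.

*Proof.* For $t\ge t_1$, we have $\Gamma\|w\|\le m\eta$. By (8), a.e. on $\{s\ne0\}$,

$$
\tfrac{d}{dt}\eta\|s\|_1\le m\|\dot x\|(\eta-\|\dot x\|)\le0 .
$$

With (F1), this shows that $\|s\|_1$ is nonincreasing after $t_1$. If $s(t)\ne0$, then $s\ne0$ on all of $[t_1,t]$, and (9) gives $0<E(t)\le E(t_1)-m\eta^2(t-t_1)$. ∎

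Let $T^{\mathrm S}$ be the first time from which $s$ remains zero. Lemmas 1–4 lead to the main theorem.

**Theorem 1 (Convergence for Every Gain).** Under Assumptions 1 and 2, the following hold for every $\eta>0$ and every solution of (3).

(a) Sliding becomes permanent in finite time:

$$
T^{\mathrm S}\le T^{\mathrm R}+\frac{2\Gamma^2J}{m^2\eta^2}. \tag{13}
$$

(b) The state $(x,\lambda,\mu)$ converges to a KKT point of (1).

(c) If $c$ is affine, the convergence is exponential. No rank condition is needed.

(d) Suppose that $c$ is affine, $G$ has full column rank, and $\frac12x^\top Fx-f$ is convex for some $F\succ0$. With $\alpha:=\lambda_{\min}(G^\top F^{-1}G)$,

$$
T^{\mathrm S}\le\frac{E_0}{m\eta^2}+\frac1{2\alpha}\ln\frac{\|G\|^2}{m\alpha}. \tag{14}
$$

*Proof.* (a) By Lemma 3, Lemma 4 applies at every $t_1>J/E_c$. Since $E(t_1)\le E_0$, we obtain (13).

(b) The solution is bounded and $E(t)\to0$. By lower semicontinuity, every limit point is a KKT point, so $x\to x^*$. Choose $z^*$ to be a limit point of $z$. By (11), $\|z-z^*\|$ is nonincreasing after $T^{\mathrm S}$, so it tends to zero.

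(c) Let $I:=\{j:c_j(x^*)<0\}$. The set of multipliers is

$$
Z^*=\{z\in Z: Gz=-\nabla f(x^*),\ \mu_j=0\text{ for }j\in I\}.
$$

Since $w\to0$ and $x\to x^*$, we have $\mu_j(t)=0$ for $j\in I$ and large $t$. Also, $Gz=-\nabla f(x)$ after $T^{\mathrm S}$. By (F3) and the local Lipschitz continuity of $\nabla f$, the distance $\rho(t)$ from $z(t)$ to $Z^*$ satisfies $\rho\le\kappa\|x-x^*\|$ for some $\kappa>0$ and all large $t$.

We apply (11) with $z^*$ equal to the projection of $z(t)$ onto $Z^*$. This gives $\frac{d}{dt}\rho^2\le-(m/\kappa^2)\rho^2$, so $\rho$ decays exponentially. After $T^{\mathrm S}$, the distance to each multiplier is nonincreasing, and hence $\|z(t)-\lim z\|\le2\rho(t)$. The estimate for $x$ follows from (12).

(d) By (F1), $\frac{d}{dt}\nabla f(x)=-Gw$ a.e. on $\{s=0\}$. There, (F2) gives $D\ge\alpha\|w\|^2=2\alpha E$. Elsewhere, $D\ge m\eta^2$. Thus the nonincreasing function $E$ satisfies $\dot E\le-\min\{m\eta^2,2\alpha E\}$ a.e.

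Since $F\succeq mI$, we have $\alpha\le\Gamma^2/m$, and so $E_1:=m\eta^2/(2\alpha)\ge E_c$. If $E_0\le E_c$, Lemma 4 with $t_1=0$ proves (14). Otherwise, $E(t_1)\le E_c$ at

$$
t_1:=\int_{E_c}^{E_0}\frac{de}{\min\{m\eta^2,2\alpha e\}}\le\frac{E_0-E_c}{m\eta^2}+\frac1{2\alpha}\ln\frac{E_1}{E_c}.
$$

Lemma 4 adds at most $E_c/(m\eta^2)$ to this time, which gives (14). ∎

All four parts apply to every problem treated in [1].

**Remark 2.** The bound (14) is essentially tight. Take $N=1$, $f(x)=\frac m2x^2$, and the single constraint $g(x)=x$. Then (14) reads $T^{\mathrm S}\le T^{\mathrm R}$. In this example, $E=\eta|mx+\lambda|+\frac12x^2$ is locally Lipschitz in $t$, and $\dot E=-m\dot x^2\ge-m\eta^2$. Permanent sliding requires $m\dot x=-x$, so $|x|\le m\eta$ and $E(T^{\mathrm S})\le m^2\eta^2/2$. Therefore, for every gain and initial state,

$$
T^{\mathrm R}-m/2\le T^{\mathrm S}\le T^{\mathrm R}.
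$$

### D. Strictly Convex Costs

In this subsection, we drop Assumption 2. This admits saturating utilities, such as $f(x)=\sum_ie^{-x_i}$ with nonnegative amounts and a finite stock.

**Theorem 2 (Convergence under a Growth Condition).** Let Assumption 1 hold and let $f$ be strictly convex. Suppose that $A$ has full row rank and that some $y^0$ satisfies $g(y^0)=0$ and $c(y^0)<0$. Suppose also that the feasible set is bounded, or that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then, for every $\eta>0$ and every solution, $x\to x^*$ and the distance from $z$ to the set of multipliers tends to zero.

*Proof.* We first show that the solution is bounded. By (9), $s$ and $w$ are bounded. If the feasible set is bounded, the convex function $\|g\|+\|\max\{c,0\}\|$ has a nonempty bounded zero set, and therefore bounded sublevel sets. This function is at most $2\|w\|$, so $x$ is bounded. Thus, under either hypothesis, $\beta:=f(x)-s^\top x$ is bounded below along the solution.

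There is $\epsilon>0$ such that each $z\in Z$ admits a point $y$ with $\|y-y^0\|\le1$ and $z^\top q(y)\le-\epsilon\|z\|$. Indeed, for small $\epsilon$ we can solve $g(y)=-\epsilon\lambda/\|\lambda\|$ near $y^0$ while keeping all $c_j(y)\le-\epsilon$. If $\lambda=0$, we take $y=y^0$. Convexity of $\mathcal L(\cdot,z)$ and (6) now give

$$
z^\top w+\beta\le z^\top q(y)+f(y)-s^\top y\le\text{const}-\epsilon\|z\|. \tag{15}
$$

Since $z^\top w=\frac{d}{dt}\frac12\|z\|^2$, the prices are bounded. Then (15) bounds $\beta$ from above, so $x$ is bounded in the superlinear case as well.

By the local form of (F2), $D\ge\|\frac{d}{dt}\nabla f(x)\|^2/\ell$ for some $\ell>0$. By (9), $\frac{d}{dt}\nabla f(x)$ is square integrable.

Let $(x(t_n),z(t_n))\to(\tilde x,\tilde z)$ with $t_n\to\infty$. For each $T$, the Cauchy–Schwarz inequality gives $\nabla f(x(t_n+\tau))\to\nabla f(\tilde x)$ uniformly for $|\tau|\le T$. The map $\nabla f$ is continuous and injective, and $x$ is bounded. Hence $x(t_n+\tau)\to\tilde x$ uniformly for $|\tau|\le T$. We now exclude each way in which $(\tilde x,\tilde z)$ could fail to be a KKT point.

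- Suppose that $s_i(\tilde x,\tilde z)\ne0$. Since $s$ is Lipschitz in $t$, the amount $x_i$ moves in one direction at speed $\eta$ for a fixed duration after each large $t_n$. This contradicts the uniform convergence.
- Suppose that $g_j(\tilde x)\ne0$ or $c_j(\tilde x)>0$. Then the corresponding price changes by an amount proportional to $T$ on $[t_n,t_n+T]$. Since $T$ is arbitrary, this contradicts boundedness.
- Suppose that $c_j(\tilde x)<0<\tilde\mu_j$. For large $n$, the price $\mu_j$ is nonincreasing on $[t_n-T,t_n]$, and hence positive there. Then $\mu_j(t_n-T)\ge T|c_j(\tilde x)|/2$, which again contradicts boundedness.

Thus every limit point is a KKT point, and the claim follows. ∎

For conventional PDGD, the Euclidean distance to a KKT point, suitably weighted, is nonincreasing. No growth condition is needed there. The next theorem shows that sign feedback behaves differently.

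**Theorem 3 (Divergence at Every Gain).** There is a problem with $N=5$ and the following properties. The cost is smooth, separable, strictly convex, and coercive, with a globally Lipschitz gradient. The constraints are four independent linear equalities, and the KKT point is unique. For every $\eta>0$, (3) has a solution with $x_i(t)=\eta t/5+O(1)$ for all $i$.

*Proof.* *Step 1: the problem.* Let $Q$ be the circulant matrix with first row $(16,-11,3,3,-11)$. It satisfies $Q\mathbf 1=0$, and its other eigenvalues are $20\pm7\sqrt5>0$, each double. Choose $A\in\mathbb R^{4\times5}$ with $A^\top A=Q$. Let $g(x)=Ax$ and $f(x)=\sum_i\varphi(x_i)$, where

$$
\varphi'(y)=\tfrac15-\chi(y),\qquad\chi(y):=\int_y^\infty e^{-r^2}dr .
$$

We have $0<\varphi''\le1$, and $\varphi'$ changes sign at a point $y^*$. The cost thus has the stated properties, and $(y^*\mathbf 1,0)$ is the unique KKT point. In the variable $v=A^\top\lambda\in\operatorname{range}Q=\mathbf 1^\perp$, the dynamics are

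$$
\dot x\in-\eta\operatorname{Sgn}\big(\tfrac15\mathbf 1-\chi(x)+v\big),\qquad\dot v=Qx, \tag{16}
$$

where $\chi$ acts element-wise.

*Step 2: a drifting solution when $\chi$ is omitted.* Let $S$ be the even, 5-periodic $C^1$ function with

$$
S(t)=\begin{cases}5-5t^2,&0\le t\le1,\\ (t-1)(8t-18),&1\le t\le2,\\ -\frac12-6(t-\frac52)^2,&2\le t\le\frac52.\end{cases}
$$

It is positive on $(-1,1)$ and negative on $(1,4)$, and its zeros are simple. With $\sigma:=\operatorname{sgn}S$,

$$
-\ddot S(t)=16\sigma(t)-11[\sigma(t-1)+\sigma(t+1)]+3[\sigma(t-2)+\sigma(t+2)]\quad\text{a.e.}
$$

Indeed, both sides equal $10$, $-16$, and $12$ on the three pieces, respectively. Hence $s^\circ_i(t):=S(\sqrt\eta\,t-i)$ satisfies $\ddot s^\circ=-\eta Q\operatorname{sgn}s^\circ$.

The sum $\mathbf 1^\top s^\circ$ is periodic with zero second derivative, so it is the constant $S(0)+2S(1)+2S(2)=1$. Therefore $v^\circ:=s^\circ-\frac15\mathbf 1$ lies in $\operatorname{range}Q$. Choose $x^\circ(0)$ with $Qx^\circ(0)=\dot v^\circ(0)$, and let $\dot x^\circ=-\eta\operatorname{sgn}s^\circ$. Then $\dot v^\circ=Qx^\circ$, so $(x^\circ,v^\circ)$ solves (16) with $\chi$ omitted. Since $S$ is negative for three fifths of each period, $x_i^\circ(t)=\eta t/5+O(1)$.

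*Step 3: restoring $\chi$.* For a solution of (16), let $\xi:=x-x^\circ$ and $\nu:=v-v^\circ$. Then $\dot\nu=Q\xi$ and $|\dot\xi_i|\le2\eta$. Moreover, $\dot\xi_i=0$ wherever $|s_i^\circ|>|\nu_i-\chi(x_i)|$.

The zeros of $S$ are simple. Hence there is $B\ge1$ such that, for all $\rho\ge0$, the set $\{|s_i^\circ|\le\rho\}$ has measure at most $B\rho/(2\eta)$ in any unit interval. Put $\tau:=1/(88B)$ and $e_k:=\|\xi(k\tau)\|_\infty+\|\nu(k\tau)\|_\infty$. Let $X$, $Y$, and $W$ be the maxima of $\|\xi\|_\infty$, $\|\nu\|_\infty$, and $\|\chi(x)\|_\infty$ on $[(k-1)\tau,k\tau]$. The absolute row sums of $Q$ equal $44$, so

$$
X\le e_k+B(Y+W),\qquad Y\le e_k+44\tau X .
$$

These inequalities give $e_{k-1}\le X+Y\le K(e_k+W)$, with $K\ge1$ depending only on $B$. If $e_k\le1$, then $X\le1+2\eta$. In that case $W\le\epsilon_k:=\chi(\eta k\tau/5-B')$, with a constant $B'$ independent of $k$ and of the solution.

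The sequence $\epsilon_k$ decays faster than any geometric sequence. We can thus fix $k_0\ge0$ with $\sum_{j>k_0}K^j\epsilon_j\le1$. For $n>k_0$, solve (16) backward in time from $\xi=\nu=0$ at $t=n\tau$. Such a solution exists by the argument of Remark 1. Downward induction gives

$$
e_k\le\sum_{j>k}K^{j-k}\epsilon_j\le1\qquad(k_0\le k\le n).
$$

By the Arzelà–Ascoli theorem and (F4), a subsequence converges as $n\to\infty$ to a solution on $[k_0\tau,\infty)$ with $\|\xi\|_\infty\le1+2\eta$. A time shift completes the proof. ∎

### E. Discrete-Time Dynamics

In this subsection, we analyze (4) for a class of problems that contains the class of [1].

**Assumption 3 (Separable Problem).** The cost $f(x)=\sum_if_i(x_i)$ is $m$-strongly convex with an $\ell$-Lipschitz gradient. The map $q$ is affine, and $G$ has full column rank.

The KKT point then exists and is unique. Let $\gamma$ and $\Gamma$ be the smallest and largest singular values of $G$, and let $G_j$ be its $j$th column. We set

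$$
\Lambda:=\Big(\sum_j\|G_j\|_1^2\Big)^{1/2},\qquad\theta:=\frac{5h\Lambda\Gamma}{m},\qquad\delta:=h\eta,\qquad a_j:=\delta\|G_j\|_1 .
$$

We write $w_k:=(z_{k+1}-z_k)/h$ and define the residual $\varrho_k:=\|s_k\|+\|w_k\|$. For an inequality index, $w_{k,j}=\max\{q_j(x_k),-z_{k,j}/h\}$.

Chattering can increase the energy of (4). We therefore measure the energy on an auxiliary sequence, which is used only in the proof. Let $p_{-1}:=x_0$, and let $p_k$ minimize $\mathcal L(\cdot,z_k)$ over the box $\|p-p_{k-1}\|_\infty\le\delta$. The optimality conditions give

$$
u_k:=(p_k-p_{k-1})/h\in-\eta\operatorname{Sgn}(\hat s_k),\qquad\hat s_k:=\nabla f(p_k)+Gz_k .
$$

**Lemma 5 (Uniform Tracking).** For all $k\ge0$, $\|x_k-p_k\|_\infty\le2\delta$.

*Proof.* We fix one coordinate and omit its index. Suppose that $|x_k-p_{k-1}|\le\delta$, which holds for $k=0$. Let $y$ be this coordinate of the unconstrained minimizer of $\mathcal L(\cdot,z_k)$. By separability, $p_k$ is the point of $[p_{k-1}-\delta,p_{k-1}+\delta]$ nearest to $y$. This interval contains $x_k$.

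If $y>x_k$, then $x_{k+1}=x_k+\delta$ and $p_k\in[x_k,x_k+2\delta]$. The case $y<x_k$ is symmetric. If $y=x_k$, then $p_k=x_k$. In all cases, $|x_k-p_k|\le2\delta$ and $|x_{k+1}-p_k|\le\delta$, so the induction continues. ∎

We define

$$
\hat w_{k,j}:=\begin{cases}q_j(p_k)&\text{for an equality index},\\ \max\{q_j(p_k),\,-z_{k,j}/h-2a_j\}&\text{for an inequality index},\end{cases}
$$

and $\hat E_k:=\eta\|\hat s_k\|_1+\frac12\|\hat w_k\|^2$. Lemma 5 implies

$$
|\hat w_{k,j}-w_{k,j}|\le2a_j,\qquad\|\hat s_k-s_k\|\le2\ell\sqrt N\,\delta. \tag{17}
$$

**Lemma 6 (Discrete Dissipation).** For all $k\ge0$,

$$
\hat E_{k+1}-\hat E_k\le-\frac{hm}2\Big(\|u_{k+1}\|^2-\frac{\theta^2\eta^2}4\Big),\qquad\|\hat w_{k+1}\|\le\|w_k\|+3\delta\Lambda. \tag{18}
$$

*Proof.* Let $u:=u_{k+1}$ and $d:=q(p_{k+1})-q(p_k)=hG^\top u$, so that $|d_j|\le a_j$. We claim that

$$
\tfrac12\hat w_{k+1,j}^2-\tfrac12\hat w_{k,j}^2\le w_{k,j}d_j+\tfrac52a_j|d_j|,\qquad|\hat w_{k+1,j}|\le|w_{k,j}|+3a_j. \tag{19}
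$$

Suppose first that $\hat w_{k,j}=q_j(p_k)$. Then $|\hat w_{k+1,j}|\le|q_j(p_{k+1})|=|\hat w_{k,j}+d_j|$, and (19) follows from (17).

Otherwise, $j$ is an inequality index and $q_j(p_k)<-z_{k,j}/h-2a_j$. By Lemma 5, $q_j(x_k)<-z_{k,j}/h$. Hence $z_{k+1,j}=0$ and $|\hat w_{k,j}|=|w_{k,j}|+2a_j$. Also, $q_j(p_{k+1})<0$, so $|\hat w_{k+1,j}|\le2a_j$. The left side of the first inequality in (19) is then at most $-2a_j|w_{k,j}|\le w_{k,j}d_j$. This proves (19), and with it the second part of (18).

We have $\eta\|\hat s_{k+1}\|_1=-u^\top\hat s_{k+1}$ and $\eta\|\hat s_k\|_1\ge-u^\top\hat s_k$. Therefore

$$
\eta\|\hat s_{k+1}\|_1-\eta\|\hat s_k\|_1\le-u^\top(\hat s_{k+1}-\hat s_k)\le-hm\|u\|^2-w_k^\top d .
$$

We add the first inequality of (19) for all $j$ and use $\sum_ja_j|d_j|\le\delta\Lambda h\Gamma\|u\|$. This gives

$$
\hat E_{k+1}-\hat E_k\le-hm\|u\|^2+\tfrac12hm\theta\eta\|u\|.
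$$

Young's inequality gives the first part of (18). ∎

**Theorem 4 (Global Convergence up to Chattering).** Let Assumption 3 hold and let $h\le m/(5\Lambda\Gamma)$. There is a constant $K$, depending only on $m$, $\ell$, and $G$, with the following property. For every $\eta>0$, every initial state, and every choice of $\sigma_k$ in (4),

$$
\|x_k-x^*\|+\|z_k-z^*\|+\varrho_k\le Kh\eta\qquad\text{whenever}\qquad kh\ge K\Big(1+\frac{\varrho_0^2}{\eta^2}+\ln\frac1\theta\Big).
$$

*Proof.* The symbol $\lesssim$ hides factors that depend only on $m$, $\ell$, and $G$. By hypothesis, $\theta\le1$ and $h\lesssim1$.

*Step 1: decrease of the energy.* Let $E_\star:=2(\ell\theta\eta/\gamma)^2$. Fix $k\ge1$ with $\hat E_{k+1}>E_\star$, and let $U:=\|u_k\|^2+\|u_{k+1}\|^2$.

If $U<\eta^2$, then $\hat s_k=\hat s_{k+1}=0$. Hence $hGw_k=\nabla f(p_k)-\nabla f(p_{k+1})$, and $\gamma\|w_k\|\le\ell\sqrt U$. Moreover,

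$$
3\delta\Lambda=\frac{3m\theta\eta}{5\Gamma}\le\tfrac12\sqrt{2E_\star}.
$$

The second part of (18) then gives $\sqrt{2\hat E_{k+1}}\le2(\ell/\gamma)\sqrt U$. Thus, in every case,

$$
U\ge\min\Big\{\eta^2,\frac{\gamma^2\hat E_{k+1}}{2\ell^2}\Big\}\ge\theta^2\eta^2 .
$$

Two applications of (18) give $\hat E_{k+1}-\hat E_{k-1}\le-\frac{hm}2(U-\theta^2\eta^2/2)\le-\frac{hm}4U$. We have shown that

$$
\hat E_{k+1}>E_\star\ \Longrightarrow\ \hat E_{k+1}\le\hat E_{k-1}-\frac{hm}4\min\Big\{\eta^2,\frac{\gamma^2\hat E_{k+1}}{2\ell^2}\Big\}. \tag{20}
$$

*Step 2: the residual.* Consider the even indices. By (20), the energy falls by at least $hm\eta^2/4$ per double step until it is at most $E_\star/\theta^2$. It is then divided by at least $1+hm\gamma^2/(8\ell^2)$ per double step until it is at most $E_\star$. After that, it never exceeds $E_\star$. At an odd index, (18) adds at most $hm\theta^2\eta^2/8$.

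Since $\theta\eta\lesssim\delta$, we obtain $\hat E_k\lesssim\delta^2$ for all $k\ge k_0$, where

$$
hk_0\lesssim1+\hat E_0/\eta^2+\ln(1/\theta).
$$

By (17), $\hat E_0\lesssim\eta^2+\varrho_0^2$. Again by (17), $\varrho_k\lesssim\delta^2/\eta+\delta\lesssim\delta$ for $k\ge k_0$.

*Step 3: the error.* Let $\xi:=x_k-x^*$, $\zeta:=z_{k+1}-z^*$, and

$$
r:=s_k+hGw_k=\nabla f(x_k)-\nabla f(x^*)+G\zeta .
$$

The vectors $q(x_k)-w_k$ and $q(x^*)$ lie in the normal cones of $Z$ at $z_{k+1}$ and $z^*$, respectively. Hence $\zeta^\top(G^\top\xi-w_k)\ge0$. It follows that

$$
m\|\xi\|^2\le\xi^\top r-\zeta^\top w_k,\qquad\gamma\|\zeta\|\le\|r\|+\ell\|\xi\| .
$$

Since $\|r\|\lesssim\varrho_k$, we get $\|\xi\|^2\lesssim\varrho_k\|\xi\|+\varrho_k^2$, and so $\|\xi\|+\|\zeta\|\lesssim\varrho_k$. Finally, $z_k-z^*=\zeta-hw_k$, and Step 2 completes the proof. ∎

**Remark 3.** Suppose that the answers are strictly binary, so that $\sigma_k\in\{-1,1\}^N$. Each amount then changes by $h\eta$ in every round, and $\limsup_k\|x_k-x^*\|\ge h\eta/2$. The error in Theorem 4 therefore has the optimal order.

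A step size bound is also necessary. In the example of Remark 2, let $E_k:=\eta|s_k|+\frac12x_k^2$. The inequality $|s_{k+1}|\ge\sigma_ks_{k+1}$ gives

$$
E_{k+1}\ge E_k+h\eta^2(h/2-m).
$$

Every binary trajectory thus diverges when $h>2m$, while Theorem 4 covers $h\le m/5$.

**Remark 4.** Decreasing the gain removes the chattering. Fix $h$ as in Theorem 4 and an initial gain $\eta_0$. Let $B:=\max\{\varrho_0/\eta_0,2Kh\}$, and halve the gain every $n:=\lceil K(1+B^2+\ln(1/\theta))/h\rceil$ rounds. The residual at a given state does not depend on the gain. By Theorem 4, a stage that starts with $\varrho\le B\eta$ ends with $\varrho\le Kh\eta\le B\eta/2$. By induction, the error after $i\ge1$ stages is at most $2^{1-i}Kh\eta_0$. Accuracy $\epsilon$ is therefore reached with $O(\log(1/\epsilon))$ binary answers per amount.

## IV. Numerical Example

In this section, we evaluate the bounds for the example of [1]. We ran no new simulation, and the observations below are those reported in [1].

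### A. Problem Setting

Four buyers share a stock of $7$. The cost is $\frac12(x-\bar x)^\top F(x-\bar x)$, with $\bar x=(3.0,2.7,3.2,2.6)$ and $F=\operatorname{diag}(0.5,0.6,1.0,1.5)$. The initial state is $x(0)=0$, $\mu(0)=0$.

These data give $m=0.5$, $\Gamma=2$, $\Lambda=4$, and $\alpha=16/3$. Since $w(0)=0$ and $\|s(0)\|_1=10.22$, the bound (14) becomes

$$
T^{\mathrm S}\le\frac{20.44}{\eta}+\frac3{32}\ln\frac32 .
$$

Theorem 4 applies to every $h\le0.0125$, which includes the step $0.001$ used in [1].

### B. Results for $\eta=30$ and $\eta=3$

For $\eta=30$, we obtain $T^{\mathrm S}<0.72$ s, and the observed time is $0.123$ s. The estimate of $0.136$ s in [1] is closer, but it requires the simulated trajectory.

For $\eta=3$, condition (5) fails, so the theorem of [1] does not apply. In the simulation, two components leave the sliding surface and return after a few seconds. Theorem 1 guarantees that sliding is permanent before $6.86$ s and that the state converges exponentially.

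## V. Conclusion

We showed that Sign PDGD needs no gain condition. For strongly convex costs, every solution slides permanently after an explicitly bounded time and converges to a KKT point. For strictly convex costs, convergence to the optimal set holds under growth and regularity conditions, and the growth condition cannot be omitted. In discrete time, a step size bound independent of the gain gives global convergence up to chattering of optimal order.

Two questions remain open. First, Theorem 4 uses separability and independent linear constraints, which Theorem 1 does not need. Second, when the multiplier is not unique, Theorem 2 does not show that the prices converge to a single point.

## References

[1] Y. Miyaoka, K. Urata, and M. Inoue, "Sign primal-dual gradient dynamics for supply-demand coordination under binary human feedback," arXiv:2611.20798, 2026.

[2] D. Palomar and M. Chiang, "A tutorial on decomposition methods for network utility maximization," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.

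[3] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, 2010.

[4] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Syst. Control Lett.*, vol. 87, 2016.

[5] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, 2006.

[6] V. Leplat, S. Mayorga, R. Hildebrand, and A. Gasnikov, "Norm-constrained flows and sign-based optimization: Theory and algorithms," arXiv:2508.18510, 2025.

[7] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Convergence of limited communication gradient methods," *IEEE Trans. Autom. Control*, vol. 63, no. 5, 2018.

[8] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

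[9] S. Kamal, B. Diana, S. Pandey, S. Ghosh, and T. N. Dinh, "Robust constrained optimization via sliding mode control," arXiv:2604.27587, 2026.

[10] R. Hoteit, V. Centorrino, E. C. Balta, and J. Lygeros, "Inequality-constrained optimization via sliding mode control," arXiv:2611.19683, 2026.

[11] K. C. Kosaraju, V. Chinde, R. Pasumarthy, A. Kelkar, and N. M. Singh, "Stability analysis of constrained optimization dynamics via passivity techniques," arXiv:1708.03212, 2017.

[12] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, no. 4, 2009.

[13] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, no. 4, 2013.

[14] V. Acary and B. Brogliato, "Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems," *Syst. Control Lett.*, vol. 59, no. 5, 2010.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

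[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Stand.*, vol. 49, no. 4, 1952.

[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
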